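\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\tm}{\mathsf{m}}
\newcommand{\tr}{\mathsf{r}}

\title{Why Push-Sum Needs Its Second Scalar:\\ Lower Bounds for Linear Distributed Critics\\ over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communication-efficient actor-critic algorithm of Lin et al.\ has each agent transmit two scalars per round: one entry of its critic and one push-sum weight. This paper determines what is lost by going down to one scalar, for anonymous linear algorithms with arbitrary memory and time-varying coefficients on time-varying strongly connected graphs. An averaging error of order $e^{-\psi(t)}$ is attainable on all such networks if and only if $\psi(t)=o(t)$, whereas two scalars give geometric convergence. In fact, a one-scalar algorithm that converges geometrically for twenty agents must diverge exponentially on some larger network. If the number $N$ of agents is known, one scalar can still require $2^{\Omega(N)}$ rounds where two require $O(N)$. For algorithms that never transmit weights, the last bound holds on fixed graphs and for messages of any size.
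\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, agents with private rewards must agree on a critic for the team-averaged reward. The distributed actor-critic method of \cite{zhang} does this by exchanging whole parameter vectors. Lin, Zhang, Yang, Wang, Ba\c{s}ar, Sandhu, and Liu \cite{lin} proposed a variant for directed graphs in which an agent broadcasts just two numbers per round. One is an entry of its critic. The other is a push-sum weight \cite{kempe}, which contains no information about the rewards. It is natural to ask whether this second number can be saved.

There are two evident ways to try. The first is to send entries and weights in alternate rounds. On a fixed graph this only doubles the running time of push-sum. On time-varying graphs, to which \cite{lin} proposes to extend the method, the weights would then measure a different network from the one the entries crossed. The second way is to do without weights. Surplus consensus \cite{cai12} and the push-pull methods \cite{xin,pu,saadatniaki} do so by combining row and column stochastic mixing, and the surplus idea has been combined with sparsification \cite{chen}. Their guarantees require a parameter that is small enough for the network at hand. Push-sum has no such parameter, and it converges geometrically on every sequence of strongly connected graphs \cite{nedic}. Scalar messages remain an active subject; see, for example, \cite{rostami}.

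Existing negative results do not say whether this difference is intrinsic. Hendrickx and Tsitsiklis \cite{hendrickx} show that deterministic anonymous agents cannot average by broadcast without information such as their out-degrees. Our agents know both of their degrees. Olshevsky and Tsitsiklis \cite{olshevsky} prove a quadratic lower bound on the line for smooth time-invariant updates with one state variable. Our agents have unlimited memory and a common clock. Wang, He, Alghunaim, and Yuan \cite{wang} recently showed that stochastic push-pull can lose its linear speedup on time-varying directed graphs, which is a limitation of that particular method.

We prove two lower bounds for every linear algorithm that never sends data and weights in the same round. When the network size is known, such an algorithm is exponentially slower than push-sum on an explicit family of graphs. When the size is unknown, it cannot converge geometrically on all networks, even at a rate that depends on the size. A simple one-scalar algorithm attains every slower rate, so this second bound is exact. To our knowledge, these are the first lower bounds that separate push-sum from all such algorithms.

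Section 2 defines the class of algorithms and gives the one-scalar construction. Sections 3 and 4 treat networks of known and unknown size, respectively. Section 5 concludes, and the appendix analyzes the construction.

\section{Problem Formulation}

We first isolate the communication task in the critic step, and then specify the algorithms to which the bounds apply. Unless marked otherwise, $\|\cdot\|$ is the maximum norm or the operator norm it induces.

\subsection{Networked Critics and Averaging}

Consider the model of \cite{zhang,lin} with finite state and action spaces and a fixed policy $\pi_\theta$. All $N$ agents observe the state-action trajectory, and agent $i$ alone observes its reward $R^i$. Let $P^\theta$ be the state-action transition matrix, $D_\theta$ the diagonal matrix of its stationary distribution, and $\Phi$ the feature matrix. Under the assumptions of \cite{lin}, the target of the critic is the unique solution $\omega_\theta\in\RR^K$ of
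\[
\Phi^\top D_\theta\big[\overline R-J(\theta)\1+P^\theta\Phi\omega_\theta-\Phi\omega_\theta\big]=0,
\]
where $\overline R=N^{-1}\sum_iR^i$ and $J(\theta)$ is the stationary mean of $\overline R$. The solution is linear in the reward. It is therefore the average of $N$ local solutions, each of which an agent can learn without communication. Conversely, for arbitrary numbers $x^i$, the rewards
\begin{equation}\label{eq:rewards}
R^i=x^i\,(I-P^\theta)\Phi e_1
\end{equation}
give $J(\theta)=0$ and $\omega_\theta=\bar xe_1$, where $\bar x=N^{-1}\sum_ix^i$. Thus the problem to study is the computation of $\bar x$.

\subsection{Linear Algorithms with Weights}\label{sec:model}

In round $t=0,1,\dots$, the agents broadcast over a strongly connected directed graph $\cG_t$ without self-loops. They all run the same program. Agent $i$ knows $t$ and the pair $d^i_t$ consisting of its current in-degree and out-degree.

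Each agent has a \emph{weight state} $y^i_t$, in an arbitrary set, and a \emph{data state} $\omega^i_t$, a real vector whose dimension may grow with $t$. Initially all weight states agree, and $\omega^i_0$ is $x^i$ times a fixed vector. The agent broadcasts a \emph{weight message} $\eta^i_t$ and a \emph{data message} $m^i_t$, and maintains an estimate $z^i_t$, according to
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
\eta^i_t&=g_t(y^i_t,d^i_t),\qquad m^i_t=W_t(y^i_t,d^i_t)\,\omega^i_t,\\
y^i_{t+1}&=f_t\big(y^i_t,d^i_t,\{\eta^j_t:j\to i\}\big),\\
\omega^i_{t+1}&=U_t(y^i_{t+1})\,\omega^i_t+V_t(y^i_{t+1})\sum_{j\to i}m^j_t,\\
z^i_t&=c_t(y^i_t)^\top\omega^i_t .
\end{aligned}\right.
\end{equation}
The braces denote a multiset. The functions $f_t,g_t$ and the matrix- or vector-valued functions $U_t,V_t,W_t,c_t$ are arbitrary. In particular, the weight state may record the whole history of degrees and received weight messages. The format of the messages depends only on $t$.

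Push-sum is the case in which $y^i_0=1$ and $\omega^i_0=x^i$, both variables are shared equally among an agent and its out-neighbors, and $z^i_t=\omega^i_t/y^i_t$.

We call an algorithm \emph{separated} if every round is either a \emph{data round}, with no weight messages, or a \emph{weight round}, with no data messages. It is \emph{weight-free} if it has only data rounds. Every algorithm of the form \eqref{eq:alg} that transmits one scalar per round is separated. Our lower bounds hold for all separated algorithms, whatever the size of their messages.

The \emph{error} at time $t$ on a graph sequence is $\sup_{x\ne0}\|z_t-\bar x\1\|/\|x\|$. Let $E_t(N)$ be its maximum over all sequences of strongly connected graphs on at most $N$ agents. For push-sum, $E_t(N)$ decays geometrically for every $N$ \cite{nedic}.

The lower bounds also cover the following variants, each of which reduces to \eqref{eq:alg} without increasing the error.
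\begin{enumerate}
\item \emph{Differentiable updates.} The data messages, data updates, and estimates may be nonlinear, provided that they vanish and are differentiable at zero data, and are symmetric in the received messages. As in \cite{olshevsky}, one differentiates at $x=0$. By symmetry, the derivative depends on the received messages only through their sum.
\item \emph{Random entry selection.} The matrices $U_t,V_t,W_t$ may depend on a finitely valued private coin, drawn independently in each round and not recorded in any weight state. Sending a random entry with its index is then the same as sending a sparse vector. The expected states obey \eqref{eq:alg} with averaged matrices.
\item \emph{Sampled critics.} The coefficients may depend on the common state-action trajectory, and the rewards may enter the data state linearly, as in temporal-difference learning started from zero. For the rewards \eqref{eq:rewards}, each trajectory gives an instance of \eqref{eq:alg}. Keeping one copy for each of the finitely many trajectory prefixes shows that the expected estimate is also produced by such an algorithm.
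\end{enumerate}
In the last two cases the bounds apply to the bias, and hence to the mean absolute error.

Some restriction on the updates is unavoidable, since one real number can encode two by interleaving digits. Our class excludes such encodings, sign-dependent rules such as that of \cite{cai14}, identifiers, and private coins remembered in the weight state. Apart from the coin in item 2, a header or a deliberate silence counts as a weight message.

\subsection{A Motivating Algorithm}

One scalar is enough for convergence. To see this, we take the surplus idea of \cite{cai12} and perform its two kinds of mixing in turn. Agent $i$ keeps an estimate $z^i$, initially $x^i$, and a surplus $u^i$, initially zero. Fix positive integers $\ell_1\le\ell_2\le\cdots$. Epoch $j$ has three steps.
\begin{enumerate}
\item For $\ell_j$ rounds, each agent shares $u^i$ equally among itself and its out-neighbors, and adds up the shares it obtains.
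\item Each agent sets $v^i=z^i+u^i/\ell_j$. For $\ell_j$ rounds, it replaces $v^i$ by the mean of its own value and those of its in-neighbors.
\item Each agent replaces $(z^i,u^i)$ by $(v^i,\,u^i+z^i-v^i)$.
\end{enumerate}
This algorithm is weight-free and transmits one scalar per round.

\begin{proposition}\label{prop:upper}
For every $N$ there are $\ell^*(N)$ and $c_N>0$ such that, if $\ell_j\ge\ell^*(N)$ for all large $j$, then $E_t(N)=O\big(\exp(-c_Nt/\ell_t^2)\big)$ as $t\to\infty$.
\end{proposition}

The proof is deferred to the appendix. If $N$ is known, a constant epoch length gives geometric convergence, though the rate may be very poor. If $N$ is unknown, slowly growing epochs give convergence that falls just short of geometric. The next two sections show that neither shortcoming can be removed.

\section{Networks of Known Size}

Here the algorithm may be designed for the number of agents, and even for the particular list of graphs below.

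\begin{theorem}\label{thm:known}
Let $k\ge1$, $N=6k+9$, and $D=2^k-1$. There are strongly connected graphs $\cG^*,\cG^{(1)},\dots,\cG^{(D)}$ on $N$ agents with the following properties.
\begin{enumerate}
\item On every sequence of these graphs, push-sum has error at most $\varepsilon\in(0,1)$ after $O(N+\log(1/\varepsilon))$ rounds, with an absolute constant.
\item For every separated algorithm and every $t<\sqrt D/2$, there is an $n$ such that the error at time $t$ exceeds $1/(2N)$ when data rounds use $\cG^{(n)}$ and weight rounds use $\cG^*$.
\end{enumerate}
\end{theorem}

For a weight-free algorithm, the hard instance is a fixed graph, as in \cite{lin}.

The construction has three hubs $p,o,h$ and layers $l=0,\dots,k$. Layer $l$ consists of six agents $a_l,a'_l,b_l,b'_l,c_l,c'_l$. For $0\le n\le D$, write $n=\sum_{l<k}n_l2^l$ in binary. The edges of $\cG^{(n)}$ are as follows.
\begin{enumerate}
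\item The hubs have edges $o\to a_0,a'_0,c_0,p$, \ $p\to b_0,b'_0,c'_0$, \ and $h\to p$.
\item For $l<k$, both of $a_l,a'_l$ point to both of $a_{l+1},a'_{l+1}$, and both of $b_l,b'_l$ point to both of $b_{l+1},b'_{l+1}$. Also, $c_l\to c_{l+1}$ and $c'_l\to c'_{l+1}$.
\item For $l<k$, if $n_l=0$, then $a_l\to c_{l+1}$ and $b_l\to c'_{l+1}$. If $n_l=1$, then $b_l\to c_{l+1}$ and $a_l\to c'_{l+1}$.
\item For $l<k$, the agents $a'_l,b'_l,c_l,c'_l$ point to $p$, and $c_l,c'_l$ also point to $h$.
\item In layer $k$, agent $c_k$ points to $o$ and the other five agents point to $p$.
\end{enumerate}
No degree depends on $n$, and the six agents of a layer have equal degrees. Every agent can reach $p$, and every agent is reachable from $p$ or $o$. There is a path from $p$ to $o$ exactly when $n\ne0$. Hence $\cG^{(1)},\dots,\cG^{(D)}$ are strongly connected. Let $\cG^*$ be the bidirectional star centered at $p$.

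\begin{lemma}\label{lem:poly}
Run a separated algorithm on $\cG^{(n)}$ and $\cG^*$ as in Theorem \ref{thm:known}, with $x^p=1$ and all other inputs zero. For $n\in\{0,\dots,D\}$, the estimate $z^o_t$ is given by a polynomial in $n$ of degree at most $t$ that vanishes at $0$.
\end{lemma}

\begin{proof}
By induction on time, all weight states are independent of $n$, and they agree within each layer. The agents of layer $l$ therefore apply one and the same causal linear map $H_l$ to the sequence of sums they receive, to obtain the sequence of data messages they send.

Put $\mathcal H_l=H_l\cdots H_0$ and $n_{<l}=\sum_{j<l}n_j2^j$, and let $m^i$ denote the message sequence of agent $i$. Induction on $l$ gives
\begin{align*}
m^{a_l}=m^{a'_l}&=2^l\mathcal H_lm^o,&
m^{c_l}&=\mathcal H_l\big[(2^l-n_{<l})m^o+n_{<l}m^p\big],\\
m^{b_l}=m^{b'_l}&=2^l\mathcal H_lm^p,&
m^{c'_l}&=\mathcal H_l\big[n_{<l}m^o+(2^l-n_{<l})m^p\big].
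\end{align*}
For $l<k$, the hubs hear $c_l$ and $c'_l$ only through $m^{c_l}+m^{c'_l}$, in which $n_{<l}$ cancels. For $l=k$, we have $n_{<k}=n$. So the sums received by the hubs are causal linear functions of the hubs' messages, with coefficients affine in $n$. Each round thus raises the degree in $n$ of the hubs' data states by at most one. For $n=0$, no data can travel from $p$ to $o$, and $z^o_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
For the second claim we use the polynomial argument familiar from \cite{nisan}. Suppose that the error is at most $1/(2N)$ for all $n\ge1$. The polynomial $P(n)=1-Nz^o_t$ satisfies $P(0)=1$ and $|P(n)|\le1/2$ for $n=1,\dots,D$. Let $M=\max_{[0,D]}|P'|$. Then $M\ge1/2$, and $P([0,D])$ lies in an interval of length $3/2+M$. Markov's inequality states that a polynomial of degree at most $t$ mapping $[0,D]$ into an interval of length $B$ has derivative at most $t^2B/D$ in absolute value there. Hence $t^2\ge DM/(3/2+M)\ge D/4$.

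For the first claim, view each push-sum matrix as one step of a random walk. Let $\mathcal I$ be the set of in-neighbors of $p$ in $\cG^{(n)}$. It does not depend on $n$ and has $4k+7>N/2$ elements. In every graph of the list, each of the following moves has probability at least $1/5$: from any agent into $\mathcal I\cup\{p\}$, from any agent of $\mathcal I\cup\{p\}$ into $\mathcal I$, and from any agent of $\mathcal I$ to $p$. Thus row $p$ of any product of three push-sum matrices has all entries at least $1/125$. It follows that $y^p_t\ge N/125$ for $t\ge3$, and that
\[
\|\omega_t-\bar xy_t\|_1\le2N(124/125)^{\lfloor t/3\rfloor}\|x\|.
\]

It remains to bound the weights from below. From time $3$ on, $p$ gives each out-neighbor a weight of at least $5^{-3}$. Every other agent keeps at least a fifth of its weight and gives at least a fifth to each out-neighbor. Fix $t_0\ge3$. By strong connectivity, the set $\{i:y^i_{t_0+s}\ge5^{-3-s}\}$, which always contains $p$, grows with each increment of $s$ until it contains all agents. Hence $y^i_t\ge5^{-N-3}$ for $t\ge N+3$. Dividing the preceding estimate by this bound proves the claim.
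\end{proof}

\section{Networks of Unknown Size}

We now require one algorithm to serve networks of every size, as push-sum does. The following is our main result.

\begin{theorem}\label{thm:main}
If a separated algorithm satisfies $\limsup_{t}E_t(N)^{1/t}\le1$ for every $N$, then
\[
\lim_{t\to\infty}E_t(20)^{1/t}=1 .
\]
This remains true if all in-degrees and out-degrees are required to be at most three.
\end{theorem}

Thus geometric convergence for twenty agents forces exponential growth of the error, along a sequence of times, for some larger number of agents. Two consequences follow.

\begin{corollary}\label{cor:rates}
Let $\psi(t)\ge0$. There is a one-scalar algorithm of the form \eqref{eq:alg} with $E_t(N)=O(e^{-\psi(t)})$ for every fixed $N$ if and only if $\psi(t)=o(t)$.
\end{corollary}

\begin{corollary}\label{cor:lti}
Suppose that a weight-free algorithm has a data state of fixed dimension, and that its coefficients depend only on the most recent degrees and on $t$ modulo a fixed period. If $E_t(20)\to0$, then $\limsup_tE_t(N)^{1/t}>1$ for some $N$.
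\end{corollary}

In particular, no choice of constant or degree-dependent stepsizes, and no addition of finitely many linear auxiliary variables, makes a push-pull method work on all networks.

The idea of the proof is as follows. A directed detour of length $O(k)$ can contain about $D=2^k-1$ agents. If such detours are inserted with density $\epsilon$, then the correct answer is proportional to $1/(1+\epsilon D)$, while the algorithm produces a polynomial in $\epsilon$. Convergence on twenty agents forces this polynomial to be accurate on a very small complex disc. Stability on large networks prevents it from growing quickly on a much larger disc. Geometric accuracy would then extend to the pole $\epsilon=-1/D$, which is impossible. Four lemmas make this precise.

\medskip
We use three \emph{types} of agents. In data rounds, a \emph{splitter} $\ts$ has in-degree $1$ and out-degree $2$, a \emph{merger} $\tm$ has in-degree $2$ and out-degree $1$, and a \emph{relay} $\tr$ has both degrees $1$. Put $\gamma_\ts=\gamma_\tm=1$ and $\gamma_\tr=3$. A \emph{team of order $n$} has $\gamma_\tau n$ agents of type $\tau$, and so $5n$ agents in all.

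A graph on a team is \emph{admissible} if it is strongly connected, has these degrees, and has exactly one relay on each edge. Let $\mathcal K_n$ be the convex hull of the admissible adjacency matrices, with the convention $A_{ij}=1$ when $j\to i$. Write $\Pi_\tau$ for the projection onto the coordinates of type $\tau$, and $\mathbf J=\1\1^\top/(5n)$.

\begin{lemma}\label{lem:words}
For every separated algorithm and every $t$, there is a linear combination $F_t(A_0,\dots,A_{t-1})$ of words
\[
\Pi_{\tau_r}A_{t_r}\Pi_{\tau_{r-1}}\cdots\Pi_{\tau_1}A_{t_1}\Pi_{\tau_0},\qquad r\ge0,\quad 0\le t_1<\dots<t_r<t,
\]
with coefficients independent of $n$, such that
\begin{equation}\label{eq:words}
\|F_t(A_0,\dots,A_{t-1})-\mathbf J\|\le E_t(5n)\qquad\text{for all }A_0,\dots,A_{t-1}\in\mathcal K_n .
\end{equation}
\end{lemma}

\begin{proof}
In weight rounds, arrange the team in a ring of $n$ groups. In each group, a splitter points to three relays, these point to a merger, and the merger points to the next splitter. In data rounds, use arbitrary admissible graphs. By induction, the weight state of an agent depends only on its type and the time. It depends neither on $n$ nor on the admissible graphs chosen.

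The coefficients in \eqref{eq:alg} then depend only on type and time. In a data round,
\[
\omega_{t+1}=\Big[\sum_\tau\Pi_\tau\otimes U_{t,\tau}+\sum_{\tau,\tau'}\Pi_\tau A_t\Pi_{\tau'}\otimes V_{t,\tau}W_{t,\tau'}\Big]\omega_t,
\]
and in a weight round the second sum is absent. Expanding the product gives $z_t=F_t(A_0,\dots,A_{t-1})x$ with $F_t$ of the stated form. This proves \eqref{eq:words} for admissible matrices. Since $F_t$ is affine in each argument, the bound extends to their convex hull.
\end{proof}

The expression $F_t$ can be evaluated on complex matrices of any size, as long as each coordinate has a type. If a linear map $\Gamma$ respects types and $A_s\Gamma=\Gamma B_s$ for all $s$, then
\begin{equation}\label{eq:intertwine}
F_t(A_0,\dots,A_{t-1})\,\Gamma=\Gamma\,F_t(B_0,\dots,B_{t-1}).
\end{equation}
We abbreviate $F_t(A,\dots,A)$ to $F_t(A)$.

For the team of order $4$, let $\mathcal Z$ be the space of complex $20\times20$ matrices that have zero row and column sums and are supported on pairs containing exactly one relay.

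\begin{lemma}\label{lem:span}
There is an absolute constant $C_0$ such that every $Z\in\mathcal Z$ can be written as $Z=\sum_A\lambda_AA$, over admissible matrices $A$, with $\sum_A\lambda_A=0$ and $\sum_A|\lambda_A|\le C_0\|Z\|$.
\end{lemma}

\begin{proof}
The space $\mathcal Z$ is spanned by the matrices $(e_r-e_{r'})(e_i-e_j)^\top$ and their transposes, where $r\ne r'$ are relays and $i\ne j$ are not. Since $\mathcal Z$ has finite dimension, it suffices to write each of these as a difference of two admissible matrices.

Take splitters $s_1,\dots,s_4$ and mergers $m_1,\dots,m_4$ with the twelve edges
\[
m_4\to s_1\to s_2\to s_3\to s_4,\quad s_1,s_2\to m_1,\quad s_3,s_4\to m_2,\quad m_1,m_2\to m_3,\quad s_4,m_3\to m_4,
\]
and subdivide each edge by a relay. The resulting graph is admissible. Here $m_1$ is fed by two splitters, $m_3$ by two mergers, and $m_4$ by one of each. After relabeling within types, we may therefore assume that $i\to r\to m$ and $j\to r'\to m$ for some merger $m$. Exchanging the labels $r$ and $r'$ gives a second admissible graph, and the two matrices differ by $(e_r-e_{r'})(e_i-e_j)^\top$. Reversing all edges and exchanging the roles of splitters and mergers gives the transposes.
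\end{proof}

We next define the detours. Fix $k\ge1$, and put $L=4k$ and $D=2^k-1$. A \emph{diamond} is a binary out-tree followed by a binary in-tree, with a relay on every edge and one at the exit. It has $L$ levels. For $j=1,\dots,k$,
\begin{itemize}
\item level $2j-1$ has $2^{j-1}$ splitters, and level $2j$ has $2^j$ relays;
\item level $2k+2j-1$ has $2^{k-j}$ mergers, and level $2k+2j$ has $2^{k-j}$ relays.
\end{itemize}
Let $\nu_l$, $\tau(l)$, and $d_l$ be the size, type, and in-degree of level $l$. Then $\nu_1=\nu_L=1$, and the diamond has exactly $\gamma_\tau D$ agents of type $\tau$.

Index $\CC^{3+L}$ by $\ts,\tm,\tr,1,\dots,L$, with the evident types. The first three coordinates stand for the agents outside the diamonds. Define the matrix $Q(a,b)$ by
\begin{equation}\label{eq:Q}
\begin{gathered}
(Qv)_\ts=av_\tr+bv_L,\qquad(Qv)_\tm=2v_\tr,\qquad(Qv)_\tr=\tfrac23v_\ts+\tfrac13v_\tm,\\
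(Qv)_1=v_\tr,\qquad(Qv)_l=d_lv_{l-1}\quad(2\le l\le L).
\end{gathered}
\end{equation}
Put $Q_\epsilon=Q(1-\epsilon,\epsilon)$. This matrix describes a network in which a fraction $\epsilon$ of the outside splitters is preceded by a diamond, but we allow $\epsilon$ to be complex. Finally, define
\begin{equation}\label{eq:Delta}
\Delta_t(\zeta)=5(1+\zeta)\,\big[F_t(Q_{\zeta/D})\big]_{\ts\ts}-1 .
\end{equation}
This is a polynomial in $\zeta$, and $\Delta_t(-1)=-1$.

\begin{lemma}\label{lem:outer}
For every odd $n\ge3$ and every complex $\zeta$ with $|\zeta|\le D/n^2$,
\[
|\Delta_t(\zeta)|\le1+5(1+D)(1+4/n)^t\,E_t\big(10(n+D)\big).
\]
\end{lemma}

\begin{proof}
Form a ring of $n$ cells. In each cell, a splitter points to two relays, these point to a merger, the merger points to a third relay, and that relay points to the splitter of the next cell. Insert a diamond in one of the edges between cells. Two copies of this graph form a team of order $2(n+D)$.

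The edges entering cell splitters come in $n$ pairs, with one edge of each pair in each copy. To \emph{cross} a pair is to exchange its two heads. If an odd number of pairs is crossed, the two rings become one, and the graph is admissible.

Divide each copy into $3+L$ classes, namely the three types outside the diamond and the $L$ levels inside it. Average the adjacency matrix over all relabelings that preserve each class of each copy. The result $\bar A$ lies in $\mathcal K_{2(n+D)}$. For $v\in\CC^{3+L}$, let $\Gamma v$ take the values $v$ on the classes of the first copy and $-v$ on those of the second. Counting in-neighbors gives $\bar A\Gamma=\Gamma Q(a,b)$, where $(a,b)$ equals
\[
\Big(\frac{n-1}n,-\frac1n\Big),\qquad\Big(\frac{n-3}n,\frac1n\Big),\qquad\text{or}\qquad\Big(-\frac{n-1}n,-\frac1n\Big),
\]
according as we cross only the pair leaving the diamonds, only one other pair, or all $n$ pairs. Call the corresponding matrices $Q^{1},Q^{2},Q^{3}$. The map $\Gamma$ preserves the norm, and $\mathbf J\Gamma=0$. Hence \eqref{eq:words} and \eqref{eq:intertwine} give
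\[
\|F_t(Q^{j_0},\dots,Q^{j_{t-1}})\|\le E_t\big(10(n+D)\big)\qquad\text{for all }j_0,\dots,j_{t-1}\in\{1,2,3\}.
\]

A direct calculation shows that $Q_\epsilon=\sum_j\lambda_jQ^j$ with $\sum_j\lambda_j=1$, where
\[
\lambda_1=\frac{1-n\epsilon}2+\frac1{n-1},\qquad\lambda_2=\frac{1+n\epsilon}2,\qquad\lambda_3=-\frac1{n-1}.
\]
For $|\epsilon|\le n^{-2}$ we have $\sum_j|\lambda_j|\le1+1/n+2/(n-1)\le1+4/n$. Expanding $F_t$ in each argument therefore gives $\|F_t(Q_\epsilon)\|\le(1+4/n)^tE_t(10(n+D))$. Now substitute in \eqref{eq:Delta}.
\end{proof}

The last lemma is the central one. It shows that twenty agents with changing links control the behavior of the algorithm on diamonds of any depth.

\begin{lemma}\label{lem:inner}
There is an absolute constant $C_1$ such that, for all $\kappa\in(0,1/2]$ and all complex $\zeta$ with $|\zeta|\le\kappa^{L+1}$,
\[
|\Delta_t(\zeta)|\le C_1\kappa^{-L}(1+C_1\kappa)^t\,E_t(20).
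\]
\end{lemma}

\begin{proof}
\emph{Step 1: a change of coordinates.}
Put $\epsilon=\zeta/D$, and define populations $\mu_\tau=\gamma_\tau$ and $\mu_l=\epsilon\nu_l$. The total population of type $\tau$ is $\gamma_\tau(1+\zeta)$. Let $D_{\rm in}=I+\Pi_\tm$ and $D_{\rm out}=I+\Pi_\ts$. From \eqref{eq:Q} and the level sizes,
\begin{equation}\label{eq:margins}
Q_\epsilon\1=D_{\rm in}\1,\qquad\mu^\top Q_\epsilon=\mu^\top D_{\rm out}.
\end{equation}
Let $\pi_l=\mu_l/(\gamma_{\tau(l)}(1+\zeta))$. Define a type-respecting map $T$ by
\[
(Tv)_l=v_l-v_{\tau(l)},\qquad(Tv)_\tau=v_\tau+\sum_{l:\tau(l)=\tau}\pi_l(v_l-v_\tau).
\]
Thus $(Tv)_\tau$ is the $\mu$-weighted mean of $v$ over type $\tau$. The inverse is given by
\[
(T^{-1}w)_\tau=w_\tau-\sum_{l:\tau(l)=\tau}\pi_lw_l,\qquad(T^{-1}w)_l=w_l+(T^{-1}w)_{\tau(l)}.
\]
With $\mathbf e=(1,1,1,0,\dots,0)^\top$ and $\mathbf a=\frac15(1,1,3,0,\dots,0)^\top$, we have
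\begin{equation}\label{eq:ea}
T\1=\mathbf e,\qquad\mathbf a^\top T=\frac{\mu^\top}{5(1+\zeta)}.
\end{equation}

Let $B$ agree with $Q_0$ in the upper left $3\times3$ block and vanish elsewhere, and write
\[
TQ_\epsilon T^{-1}=B+X .
\]
We have $B\mathbf e=D_{\rm in}\mathbf e$ and $\mathbf a^\top B=\mathbf a^\top D_{\rm out}$. Since $T$ commutes with $D_{\rm in}$ and $D_{\rm out}$, \eqref{eq:margins} and \eqref{eq:ea} yield
\begin{equation}\label{eq:zero}
X\mathbf e=0,\qquad\mathbf a^\top X=0 .
\end{equation}
Moreover, $X$ is supported on pairs of coordinates of which exactly one has relay type, because $Q_\epsilon$ and $B$ are.

Call the first three coordinates block $0$, and call coordinate $l\ge1$ block $l$. When $\zeta=0$, formula \eqref{eq:Q} shows that the $(l,l')$ block of $X$ vanishes unless
\begin{equation}\label{eq:pattern}
l'=0<l\qquad\text{or}\qquad l=l'+1 .
\end{equation}
For $|\zeta|\le1/2$ we have $\sum_{l:\tau(l)=\tau}|\pi_l|=|\zeta|/|1+\zeta|\le2|\zeta|$. Hence each of $T$, $T^{-1}$, and $Q_\epsilon$ has norm at most $3$ and differs from its value at $\zeta=0$ by at most $4|\zeta|$. So the blocks \eqref{eq:pattern} of $X$ have norm $O(1)$, and all other blocks have norm $O(|\zeta|)$. The constants do not depend on $k$.

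\emph{Step 2: transfer to twenty agents.}
In the team of order $4$, choose two agents $i,i'$ of each type $\tau$ and put $u_\tau=e_i-e_{i'}$. Define maps $\iota_l:\CC^{3+L}\to\CC^{20}$ and $\rho_l:\CC^{20}\to\CC^{3+L}$ as follows. The vector $\iota_0w$ takes the value $w_\tau$ on every agent of type $\tau$. The vector $\rho_0v$ lists the three type means of $v$, followed by zeros. For $l\ge1$,
\[
\iota_lw=w_l\,u_{\tau(l)},\qquad\rho_lv=\tfrac12(u_{\tau(l)}^\top v)\,e_l .
\]
These maps respect types, have norm at most one, and satisfy $\sum_{l=0}^L\rho_l\iota_l=I$.

Averaging any admissible matrix over all type-preserving relabelings gives $\bar A=\iota_0B\rho_0$, so $\bar A\in\mathcal K_4$. We have $\bar A\iota_l=\iota_lB$ for every $l$, both sides being zero when $l\ge1$. Consequently, if $Y$ is any product of type projections and copies of $B$, and $\tilde Y$ is the same product on $\CC^{20}$ with $\bar A$ in place of $B$, then
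\begin{equation}\label{eq:Y}
Y=\sum_{l=0}^L\rho_l\tilde Y\iota_l .
\end{equation}

Put $X_{ll'}=\iota_lX\rho_{l'}$. Now $\rho_{l'}\1$ is $\mathbf e$ or $0$, and $\1^\top\iota_l$ is $20\,\mathbf a^\top$ or $0$. By \eqref{eq:zero} and the support of $X$, it follows that $X_{ll'}\in\mathcal Z$. Let $\Xi$ be the nonnegative matrix with entries $\Xi_{ll'}=C_0\|X_{ll'}\|$.

\emph{Step 3: expansion.}
Since $F_t$ is affine in each argument,
\[
F_t(B+X)=\sum_{\Lambda\subseteq\{0,\dots,t-1\}}F^\Lambda(X,\dots,X),
\]
where $F^\Lambda$ collects the terms in which $X$ is chosen at exactly the times in $\Lambda$. If $|\Lambda|=r$, then $F^\Lambda(Z_1,\dots,Z_r)$ is a linear combination of products $Y_rZ_rY_{r-1}\cdots Z_1Y_0$, with each $Y_j$ as in \eqref{eq:Y}. Let $\tilde F^\Lambda$ be the corresponding expression on $\CC^{20}$, expanded around $\bar A$. Applying \eqref{eq:Y} to each $Y_j$ gives
\begin{equation}\label{eq:transfer}
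F^\Lambda(X,\dots,X)=\sum_{l_0,\dots,l_r}\rho_{l_r}\,\tilde F^\Lambda(X_{l_1l_0},\dots,X_{l_rl_{r-1}})\,\iota_{l_0}.
\end{equation}

Suppose that $r\ge1$ and $Z_1,\dots,Z_r\in\mathcal Z$. Write $Z_j=\sum_A\lambda_{j,A}A$ as in Lemma \ref{lem:span}. For an affine function $f$, the sum $\sum_A\lambda_{j,A}f(A)$ is the linear part of $f$ evaluated at $Z_j$. Using this in each argument indexed by $\Lambda$, we obtain
\[
\tilde F^\Lambda(Z_1,\dots,Z_r)=\sum_{A^1,\dots,A^r}\Big(\prod_{j=1}^r\lambda_{j,A^j}\Big)\big(F_t(\cdots)-\mathbf J\big),
\]
where the arguments of $F_t$ are $A^1,\dots,A^r$ at the times in $\Lambda$ and $\bar A$ at all other times. Subtracting $\mathbf J$ changes nothing, because the coefficients sum to zero. By \eqref{eq:words},
\[
\|\tilde F^\Lambda(Z_1,\dots,Z_r)\|\le E_t(20)\prod_{j=1}^r\big(C_0\|Z_j\|\big).
\]
For $r=0$, we have $\|\tilde F^\emptyset-\mathbf J\|\le E_t(20)$ and $\sum_l\rho_l\mathbf J\iota_l=\mathbf e\mathbf a^\top$. Summing \eqref{eq:transfer} over $\Lambda$ therefore gives
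\begin{equation}\label{eq:Xi}
\|F_t(B+X)-\mathbf e\mathbf a^\top\|\le E_t(20)\sum_{r=0}^t\binom tr\sum_{l,l'}[\Xi^r]_{ll'}=E_t(20)\sum_{l,l'}\big[(I+\Xi)^t\big]_{ll'} .
\end{equation}

\emph{Step 4: bounding the growth.}
By Step 1 there is an absolute constant $C$ such that $\Xi_{ll'}\le C$ for the pairs \eqref{eq:pattern}, and $\Xi_{ll'}\le C|\zeta|$ for all other pairs. Since $\kappa\le1/2$ and $|\zeta|\le\kappa^{L+1}$,
\[
\sum_l\kappa^l\,\Xi_{ll'}\le2C\kappa^{l'+1}+2C|\zeta|\le4C\kappa\cdot\kappa^{l'}\qquad\text{for every }l'.
\]
Iterating gives $\sum_l\kappa^l[(I+\Xi)^t]_{ll'}\le(1+4C\kappa)^t\kappa^{l'}$. The double sum on the right of \eqref{eq:Xi} is thus at most $2\kappa^{-L}(1+4C\kappa)^t$. Finally, \eqref{eq:intertwine} and \eqref{eq:ea} give
\[
T^{-1}\big(F_t(B+X)-\mathbf e\mathbf a^\top\big)T=F_t(Q_\epsilon)-\frac{\1\mu^\top}{5(1+\zeta)} .
\]
The $(\ts,\ts)$ entry on the right is $\Delta_t(\zeta)/(5(1+\zeta))$. As $\|T\|,\|T^{-1}\|\le3$, the lemma follows.
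\end{proof}

The two estimates can now be combined.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\kappa\in(0,1/2]$ and an odd $n\ge3$, and take $k$ so large that $D>n^2$. Put $r_1=\kappa^{4k+1}<1$ and $r_2=D/n^2>1$. Hadamard's three-circles theorem states that $\log\max_{|\zeta|=r}|\Delta_t(\zeta)|$ is a convex function of $\log r$. Hence
\[
1=|\Delta_t(-1)|\le\Big(\max_{|\zeta|=r_1}|\Delta_t|\Big)^{\vartheta}\Big(\max_{|\zeta|=r_2}|\Delta_t|\Big)^{1-\vartheta},\qquad\vartheta=\frac{\log r_2}{\log(r_2/r_1)} .
\]
Insert Lemmas \ref{lem:outer} and \ref{lem:inner}, take logarithms, and divide by $t$. By hypothesis, $E_t(10(n+D))\le e^{o(t)}$. Letting $t\to\infty$ gives
\[
\liminf_{t\to\infty}\frac{\log E_t(20)}t\ \ge\ -C_1\kappa-\frac4n\cdot\frac{1-\vartheta}{\vartheta}\ =\ -C_1\kappa-\frac4n\cdot\frac{(4k+1)\log(1/\kappa)}{\log\big((2^k-1)/n^2\big)} .
\]
As $k\to\infty$, the right side tends to $-C_1\kappa-(16/n)\log_2(1/\kappa)$. Now let $n\to\infty$, and then $\kappa\to0$. We obtain $\liminf_tE_t(20)^{1/t}\ge1$, and the hypothesis gives the matching upper limit. Every graph used in this section has degrees at most three.
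\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
If such an algorithm exists, then each $E_t(N)$ is bounded in $t$, and Theorem \ref{thm:main} gives $\psi(t)=o(t)$. Conversely, if $\psi(t)=o(t)$, let $\ell_t$ increase to infinity so slowly that $\ell_t^2\psi(t)=o(t)$, and apply Proposition \ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lti}]
By Theorem \ref{thm:main}, it suffices to show that $E_t(20)$ decays geometrically. Fix at most twenty agents, one agent $i$ among them, and a standard basis vector $x$ as input. For a finite word $w$ of strongly connected graphs, let $f(w)$ be the value of $z^i-\bar x$ after these graphs have been used.

For a word $v$, the shifted function $w\mapsto f(vw)$ depends linearly on $\bar x$ and on the data states and estimates reached after $v$. Otherwise it depends only on $|v|$ modulo the period. The shifts of $f$ therefore span a finite-dimensional shift-invariant space. Every function in this space tends to zero as $|w|\to\infty$. By finite dimension, there is an $s\ge1$ such that shifting by any word of length $s$ at least halves the supremum norm on this space. Hence $|f(w)|\le2^{-\lfloor|w|/s\rfloor}\sup|f|$. There are only finitely many choices of size, agent, and basis vector.
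\end{proof}

\section{Conclusions}

For anonymous linear algorithms on time-varying directed graphs, the two-scalar message used in \cite{lin} is the smallest that gives geometric averaging without knowledge of the network size. A single scalar attains every subgeometric rate and no geometric one. The obstruction is the separation of data from weights, so it is not removed by longer messages or more memory. With noisy rewards, sampling error may conceal the asymptotic difference in Theorem \ref{thm:main}. The difference in Theorem \ref{thm:known} appears already at accuracy $1/(2N)$.

We have not settled whether one weight bit, sent together with each data scalar, restores geometric convergence on all networks. It also remains open how much of the separation survives when agents have identifiers or remember private randomness.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
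It suffices to treat exactly $N\ge2$ agents. Below, $C$ and the constants in $O(\cdot)$ depend only on $N$. The matrices in step 1 of an epoch are column stochastic, and those in step 2 are row stochastic. All have positive diagonals, strongly connected graphs, and positive entries at least $1/N$. Any product of $N-1$ of them therefore has all entries at least $\alpha=N^{-(N-1)}$.

Consider an epoch with $\ell=\ell_j\ge N$, and let $\mathcal C$ and $\mathcal R$ be the products applied in its first two steps. Contracting over blocks of $N-1$ rounds gives probability vectors $p,\pi$, with $p_i\ge\alpha$ for all $i$, and a number $q=q(N)<1$ such that
\[
\|\mathcal C-p\1^\top\|+\|\mathcal R-\1\pi^\top\|\le Cq^\ell .
\]
The epoch maps $(z,u)$ to
\[
z^+=\mathcal R(z+\mathcal Cu/\ell),\qquad u^+=\mathcal Cu+z-z^+,
\]
and so preserves $\1^\top(z+u)=N\bar x$.

Write $z-\bar x\1=a\1+h$ with $\1^\top h=0$, and put $\sigma=|a|+\|h\|+\|u\|$. Then $\1^\top u=-Na$, so $\mathcal Cu=-Nap+O(q^\ell\sigma)$. With $\lambda=N\pi^\top p\in[2\alpha,N]$, it follows that
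\[
z^+-\bar x\1=\big((1-\lambda/\ell)a+\pi^\top h\big)\1+O(q^\ell\sigma).
\]
Consequently,
\begin{gather*}
|a^+|\le(1-2\alpha/\ell)|a|+\|h\|+Cq^\ell\sigma,\\
\|h^+\|\le Cq^\ell\sigma,\qquad\|u^+\|\le C\big(|a|+\|h\|+q^\ell\sigma\big).
\end{gather*}

Let $\Psi_j=|a|+2\|h\|+\ell_j^{-2}\|u\|$ at the start of epoch $j$. Since $\sigma\le\ell^2\Psi_j$, $\ell_{j+1}\ge\ell$, and $2\alpha/\ell\le1/2$,
\[
\Psi_{j+1}\le\big(1-2\alpha/\ell+C\ell^{-2}+C\ell^2q^\ell\big)\Psi_j\le(1-\alpha/\ell)\Psi_j
\]
as soon as $\ell\ge\ell^*(N)$, for a suitable $\ell^*(N)$. The finitely many earlier epochs increase $\Psi$ by a factor that is bounded uniformly over graph sequences.

Suppose that exactly $J$ epochs are complete at time $t\ge1$. Then $J+1\le t$ and $t<2(J+1)\ell_t$, so
\[
\sum_{j\le J}\frac1{\ell_j}\ge\frac J{\ell_t}\ge\frac t{2\ell_t^2}-1 .
\]
The estimates change only at the ends of epochs, and $\|z_t-\bar x\1\|\le\Psi_{J+1}$. This proves the claim with $c_N=\alpha/2$.
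\end{proof}

\end{document}
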